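\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\imp}[1]{\mathsf{imp}(#1)}
\newcommand{\etal}{\textit{et al.}}

\begin{document}
\title{A Short Proof of the Speedup Bounds\\ for a Multicast Switch with Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An input-queued crossbar switch with fanout splitting and intra-flow linear network coding is studied. Kim, Sundararajan, M\'edard, Eryilmaz and K\"otter proved that the speedup needed for 100\% throughput is at most the imperfection ratio of the enhanced conflict graph. For a $K\times N$ switch carrying only unicasts and broadcasts, they bounded this ratio by $\min(\frac{2K-1}{K},\frac{2N}{N+1})$ using the strong perfect graph theorem.

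Short proofs of both statements are given. The first condenses the original argument. The second uses no perfect graph theory: it needs a random matching, a fair coin for each edge, and Hall's theorem. It bounds the ratio by $3/2$ for all $K$ and $N$.

For the same unicast and broadcast traffic, an explicit two-phase schedule shows that a speedup of $5/4$ suffices. This is optimal when $K\ge2$ and $N\ge3$, as those authors conjectured.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{crossbar} switch is a network in which each of $K$ inputs has a direct link to each of $N$ outputs. In one slot, an input can offer one packet to any set of outputs, and an output can accept one packet. Traffic is \emph{admissible} if it loads no port beyond one packet per slot. The basic question is whether all admissible traffic can be served, and if not, how much faster than its lines the switch must run. This factor is the \emph{speedup}.

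For unicast traffic, McKeown \etal~\cite{mckeown} showed that no speedup is needed, and Chang \etal~\cite{chang} obtained schedules from the Birkhoff--von Neumann theorem. For multicast traffic without coding, Marsan \etal~\cite{marsan} showed that no constant speedup works for all switch sizes. Sundararajan \etal~\cite{infocom} allowed the inputs to apply network coding~\cite{ahlswede} within each flow. They described the resulting rate region through the stable sets of an \emph{enhanced conflict graph} $G$.

The main result of Kim \etal~\cite{kim}, first presented in~\cite{isit}, uses this graph to bound the minimum speedup $s_{\min}$. For every traffic pattern,
\begin{equation}\label{eq:general}
s_{\min}\le\imp{G},
\end{equation}
where $\imp{G}$ is the imperfection ratio of Gerke and McDiarmid~\cite{gerke}. For the graph $G_{K,N}$ of unicasts and broadcasts,
\begin{equation}\label{eq:kn}
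\imp{G_{K,N}}\le\min\left(\frac{2K-1}{K},\frac{2N}{N+1}\right).
\end{equation}

The combinatorial work lies in (\ref{eq:kn}). The proof in~\cite{isit,kim}, which is the only earlier one we know, shows that four kinds of induced subgraphs are perfect. Two are handled by excluding odd holes and odd anti-holes and invoking the strong perfect graph theorem~\cite{spgt}. The others need the perfection of line graphs of bipartite graphs and the replication lemma. These subgraphs are then arranged into two covers of $G_{K,N}$, and a covering bound of Gerke and McDiarmid is applied to each.

Can one write down a schedule instead? We show that one can, and that doing so improves the bounds. Our contributions are as follows.
\begin{enumerate}
\item We prove (\ref{eq:general}) for every traffic pattern (Theorem~\ref{thm:general}). The outline is that of~\cite{kim}, and the gain here is limited to shorter supporting steps. No induction on frames, MDS codes or dummy packets are needed.
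\item We give a new proof of (\ref{eq:kn}). One schedule and one application of Hall's theorem give $\imp{G_{K,N}}\le3/2$ (Theorem~\ref{thm:imp}). This implies (\ref{eq:kn}) unless $K=1$ or $N\le2$, where a few lines show that the ratio is $1$.
\item For unicasts and broadcasts, we show directly that $s_{\min}\le5/4$, with equality when $K\ge2$ and $N\ge3$ (Theorem~\ref{thm:54} and Corollary~\ref{cor:exact}). This settles Conjecture~2 of~\cite{kim}.
\end{enumerate}

Two ideas in our schedules have precedents. Fixing at random when each input is available, and then applying Hall's theorem separately at each output, is the method of Kirkpatrick \etal~\cite{kkp}, made explicit as the ``menu method'' by Turner~\cite{turner}. The schedule of Theorem~\ref{thm:54} generalizes one given in the appendix of~\cite{kim} for a special family of rates in a $2\times N$ switch.

Section~\ref{sec:prelim} sets out the model and the three classical facts that we use. Section~\ref{sec:region} derives the rate region, Section~\ref{sec:speedup} proves the bounds, and Section~\ref{sec:conclusion} concludes.

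\section{Preliminaries}\label{sec:prelim}

\subsection{Switch model}
We use the model of~\cite{kim}.

\begin{definition}[\textit{\textbf{Traffic}}]
A \emph{traffic pattern} is a finite set of flows. A flow $f$ has one input and a nonempty set of outputs, and it has a \emph{subflow} $(f,j)$ for each of these outputs $j$. A \emph{unicast} goes to one output and a \emph{broadcast} goes to all of them. A vector $\mathbf r=(r_f)\ge0$ of rates is \emph{admissible} if the rates of the flows using any one port sum to at most $1$. The set of admissible vectors is $\mathbf A$.
\end{definition}

Packets are vectors over a finite field of size $q\ge N$. In each slot, an input may send one linear combination of the packets of one flow to any subset of that flow's outputs. Each output receives from at most one input. The scheduler knows the rates and all past transmissions.

\begin{definition}[\textit{\textbf{Virtual Queue}}]
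The coefficient vectors of the combinations of flow $f$ that a port can compute form its \emph{knowledge space} for $f$. The size of the \emph{virtual queue} of $(f,j)$ is the dimension of this space at the input minus its dimension at output $j$. A queue with size $Q(t)$ is \emph{strongly stable} if $\limsup_{t}\frac1t\sum_{\tau<t}E[Q(\tau)]<\infty$.
\end{definition}

As in~\cite{kim}, arrivals of rate $r$ satisfy the conditions of \cite[Definition~3.4]{gnt}. Their expected time average tends to $r$, and their second moments given the past are uniformly bounded. Also, for each $\delta>0$ there is a $W$ such that their expected average over any $W$ consecutive slots, given the past, is at most $r+\delta$.

\begin{definition}[\textit{\textbf{Rate Region and Speedup}}]
The \emph{rate region} $\mathbf R$ is the closure of the set of rate vectors for which all virtual queues can be kept strongly stable. The \emph{minimum speedup} is $s_{\min}=\min\{s:\mathbf A\subseteq s\mathbf R\}$.
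\end{definition}

Taking the closure is the usual convention, since even a single queue can be unstable at full load. Remark~\ref{rem:frame} treats the boundary.

\subsection{Conflict graph and schedules}
\begin{definition}[\textit{\textbf{Enhanced Conflict Graph}}]
The vertices of $G$ are the subflows. Two of them are adjacent if they belong to different flows and share an input or an output. The vector $\mathbf e(\mathbf r)$ gives weight $r_f$ to every subflow of $f$.
\end{definition}

A \emph{stable set} is a set of pairwise nonadjacent vertices, and $STAB(G)$ is the convex hull of the incidence vectors of the stable sets. The polytope $QSTAB(G)$ consists of the nonnegative vectors that give every clique a total weight of at most $1$. The \emph{imperfection ratio} is
\[
\imp{G}=\min\{T: QSTAB(G)\subseteq T\cdot STAB(G)\}\ge1 .
\]

\begin{definition}[\textit{\textbf{Schedule}}]
A \emph{schedule of length $T$} divides $[0,T)$ into finitely many intervals and assigns a stable set to each. It \emph{serves} $\mathbf x\ge0$ if every vertex $v$ is present for a total time of at least $x_v$.
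\end{definition}

If such a schedule exists, then discarding surplus service shows that $\mathbf x\in T\cdot STAB(G)$. To \emph{run} a random stable set for time $t$ means to give each of its possible values an interval whose length is $t$ times its probability. Probability is thus only a way of describing a deterministic schedule.

\subsection{Three classical facts}
A nonnegative $K\times N$ matrix is \emph{substochastic} if all its row and column sums are at most $1$.

\begin{fact}[Birkhoff--von Neumann~\cite{birkhoff}]\label{fact:bvn}
If $(z_{ij})$ is substochastic, there is a random matching $M$ between inputs and outputs with $\Pr[ij\in M]=z_{ij}$ for all $i,j$.
\end{fact}

This is the usual theorem for doubly stochastic matrices, applied to $\left(\begin{smallmatrix}z&D\\ D'&z^{\top}\end{smallmatrix}\right)$, where the diagonal matrices $D$ and $D'$ bring all line sums up to $1$.

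\begin{fact}[Hall's theorem with demands~\cite{gale}]\label{fact:hall}
Let $A_1,\dots,A_m$ be finite unions of bounded intervals, and let $d_1,\dots,d_m\ge0$. Suppose that $\bigcup_{i\in S}A_i$ has length at least $\sum_{i\in S}d_i$ for every nonempty $S$. Then there are pairwise disjoint finite unions of intervals $A_i'\subseteq A_i$ of lengths $d_i$.
\end{fact}

This is the bipartite supply--demand theorem, with the intervals between consecutive endpoints as supplies.

\begin{fact}[{Single queue \cite[Lemma 3.6]{gnt}}]\label{fact:queue}
Suppose a queue has arrivals of rate $r$, and in each slot is offered one unit of service with probability $p>r$, independently of the arrivals and of other slots. Then it is strongly stable.
\end{fact}

\section{Rate region with network coding}\label{sec:region}
The following description is due to~\cite{infocom,kim}. We prove it by drawing stable sets at random, and by the subspace count that~\cite{kim} uses for online scheduling.

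\begin{lemma}\label{lem:region}
\it For every traffic pattern, $\mathbf r\in\mathbf R$ if and only if $\mathbf e(\mathbf r)\in STAB(G)$.
\end{lemma}
\begin{IEEEproof}
All nonempty virtual queues in a stable set can be reduced by one in the same slot. Indeed, the set involves each output at most once, and at most one flow at each input. Consider a flow with a nonempty queue in the set, and let its input's knowledge space have dimension $d$. The outputs concerned know proper subspaces, whose union has at most $1+N(q^{d-1}-1)<q^d$ vectors. The input sends a combination outside this union.

Let $\mathbf e(\mathbf r)\in STAB(G)$ and $0<\epsilon<1$. Independently in each slot, serve a random stable set with mean $\mathbf e(\mathbf r)$ with probability $1-\epsilon$, and a uniformly random single subflow otherwise. Each subflow of $f$ is offered service with probability greater than $(1-\epsilon)r_f$. By Fact~\ref{fact:queue}, $(1-\epsilon)\mathbf r\in\mathbf R$, and so $\mathbf r\in\mathbf R$.

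Conversely, the subflows served in any slot form a stable set, so the expected average service up to time $t$ lies in $STAB(G)$. Under strong stability, the expected total backlog is bounded along a sequence of times $t\to\infty$. Along this sequence the average service tends to $\mathbf e(\mathbf r)$. Since $STAB(G)$ is closed, the claim follows.
\end{IEEEproof}

\begin{remark}\label{rem:frame}
The frame-based guarantee of~\cite{kim} also follows, boundary included. If $\mathbf e(\mathbf r)\in STAB(G)$ is rational, it is the average of the incidence vectors of some list of $F$ stable sets. Apply the first paragraph of the proof to a batch of at most $Fr_f$ packets of each flow $f$. One pass through the list delivers every batch in full.
\end{remark}

\section{Bounds on speedup}\label{sec:speedup}

\subsection{Arbitrary traffic patterns}
\begin{theorem}[Kim \etal~\cite{kim}]\label{thm:general}
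\it For every traffic pattern, $s_{\min}\le\imp{G}$.
\end{theorem}
\begin{IEEEproof}
Let $\mathbf r\in\mathbf A$, and draw each subflow as an edge from its input to its output. The edges of a clique of $G$ meet pairwise. A bipartite graph has no triangle, so they all meet in one port. They belong to different flows, so their total weight is at most the load on that port. Hence $\mathbf e(\mathbf r)\in QSTAB(G)\subseteq\imp{G}\cdot STAB(G)$, and Lemma~\ref{lem:region} gives $\mathbf r\in\imp{G}\,\mathbf R$.
\end{IEEEproof}

\subsection{Imperfection ratio of at most $3/2$ for unicasts and broadcasts}
Now let each input have one unicast to each output and one broadcast, counted as distinct flows even if $N=1$. Call the enhanced conflict graph $G_{K,N}$. We write $u_{ij}$ and $b_{ij}$ for the unicast and the broadcast subflow from $i$ to $j$, and also for their weights. Every point of $QSTAB(G_{K,N})$ satisfies the clique inequalities
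\begin{align}
b_{ij}+\textstyle\sum_{l}u_{il}&\le1 &&\text{for all } i,j,\label{eq:in}\\
\textstyle\sum_{i}(u_{ij}+b_{ij})&\le1 &&\text{for all } j.\label{eq:out}
\end{align}

A stable set of unicasts is a matching. Call a port \emph{idle} if the matching does not use it. The subflow $b_{ij}$ can be added whenever $i$ and $j$ are both idle, and broadcast subflows to different outputs never conflict. Therefore, \emph{once the unicasts are scheduled, each output can schedule its broadcast subflows on its own.}

\begin{theorem}\label{thm:imp}
\it For all $K$ and $N$, $\imp{G_{K,N}}\le3/2$.
\end{theorem}
\begin{IEEEproof}
Take a point of $QSTAB(G_{K,N})$. The matrix $(u_{ij})$ is substochastic, so Fact~\ref{fact:bvn} gives a random matching $M$ with these marginals. Form $M'$ by deleting each edge of $M$ independently with probability $1/2$. \emph{Run $M$ for time $1/2$ and $M'$ for time $1$.} Each unicast is served for time $u_{ij}/2+u_{ij}/2=u_{ij}$.

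Fix an output $j$, and let $A_i$ be the set of times at which both $i$ and $j$ are idle. It remains to check the condition of Fact~\ref{fact:hall} with demands $b_{ij}$. Let $S$ be a set of $k\ge1$ inputs, put $\sigma=\sum_{i\in S}b_{ij}$, and choose $h\in S$ with $b_{hj}\ge\sigma/k$. By (\ref{eq:in}) and (\ref{eq:out}),
\[
\Pr[h\text{ idle in }M]\ge\sigma/k,\qquad \Pr[j\text{ idle in }M]\ge\sigma .
\]
Call a matching \emph{good} if it leaves $j$ and some member of $S$ idle. The length of $\bigcup_{i\in S}A_i$ is
\[
L=\tfrac12\Pr[M\text{ good}]+\Pr[M'\text{ good}].
\]
Conditioned on $M$, the right-hand side is
\begin{itemize}
\item $3/2$, if both $h$ and $j$ are idle in $M$;
\item $1/2$, if $h$ is idle and $j$ is not, since $M'$ is good exactly when the edge at $j$ is deleted;
\item at least $1-2^{-k}$, if $j$ is idle and $h$ is not, since $M'$ is good unless it keeps an edge at each of the $k$ inputs in $S$.
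\end{itemize}
Averaging over $M$ and using $2^k\ge2k$, we get
\begin{align*}
L&\ge\tfrac12\Pr[h\text{ idle in }M]+(1-2^{-k})\Pr[j\text{ idle in }M]\\
&\ge\left(\frac1{2k}+1-\frac1{2^k}\right)\sigma\ \ge\ \sigma .
\end{align*}
So every output can fit its broadcast subflows into the schedule, whose length is $3/2$.
\end{IEEEproof}

The smallest switches need no extra time.

\begin{lemma}\label{lem:small}
\it If $K=1$ or $N\le2$, then $\imp{G_{K,N}}=1$.
\end{lemma}
\begin{IEEEproof}
Take a point of $QSTAB(G_{K,N})$. If $K=1$, serve the unicasts in turn and then all broadcast subflows together. By (\ref{eq:in}), time $1$ is enough.

If $N\le2$, serve the subflows to output~1 in turn within $[0,1)$, each for exactly its weight. Let $S$ be a nonempty set of subflows to output~2, of total weight $\sigma$. A time is unavailable to all of $S$ only if the subflow being served is adjacent to all of $S$. Such subflows form a clique together with $S$, so they occupy time at most $1-\sigma$. Fact~\ref{fact:hall} now schedules output~2.
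\end{IEEEproof}

\begin{corollary}[Kim \etal~\cite{kim}]\label{cor:kim}
\it In a $K\times N$ switch with unicasts and broadcasts only,
\[
s_{\min}\le\imp{G_{K,N}}\le\min\left(\frac{2K-1}{K},\frac{2N}{N+1}\right).
\]
\end{corollary}
\begin{IEEEproof}
The minimum is always at least $1$, and it is at least $3/2$ when $K\ge2$ and $N\ge3$. Apply Theorem~\ref{thm:general}, Theorem~\ref{thm:imp} and Lemma~\ref{lem:small}.
\end{IEEEproof}

\begin{remark}
Suppose each input has unicasts and at most one multicast, to an arbitrary set of outputs. As observed in~\cite{kim}, the graph $G$ is then an induced subgraph of $G_{K,N}$. Giving the missing vertices weight zero shows that $s_{\min}\le\imp{G}\le\imp{G_{K,N}}\le3/2$ for these patterns too.
\end{remark}

\subsection{Speedup of $5/4$ for unicasts and broadcasts}
In a rate vector, all subflows of the broadcast from input $i$ have the same weight $b_i$. This allows a schedule that needs only Fact~\ref{fact:bvn}. With $B=\sum_i b_i$, admissibility reads
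\begin{equation}\label{eq:adm}
\sum_j u_{ij}\le1-b_i\ \text{ for all } i,\qquad \sum_i u_{ij}\le1-B\ \text{ for all } j.
\end{equation}

\begin{theorem}\label{thm:54}
\it Admissible unicast and broadcast rates with total broadcast rate $B$ are served by a schedule of length $1+B(1-B)\le5/4$.
\end{theorem}
\begin{IEEEproof}
If $B=1$, all unicast rates vanish and we serve the broadcasts in turn. Otherwise, put $z_{ij}=u_{ij}/(1-b_i)$. This matrix is substochastic by (\ref{eq:adm}), because $1-b_i\ge1-B>0$. Let $M$ be a random matching with marginals $z_{ij}$. Independently, choose $I$ with $\Pr[I=i]=b_i$ for each input $i$, and $\Pr[I=0]=1-B$.

\emph{Phase 1.} Run the following stable set for time $1$. Serve the unicasts of $M$, except any at input $I$. If $I\ne0$, let input $I$ broadcast to all outputs that are not receiving a unicast.

Each unicast is served for time $z_{ij}(1-b_i)=u_{ij}$. Each input $i$ broadcasts for time $b_i$, and an output misses a broadcast only while it receives a unicast. So the total broadcast time missed by output $j$ is
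\begin{align*}
\sum_i\Pr\bigl[ij\in M,\ I\notin\{0,i\}\bigr]
&=\sum_i u_{ij}\,\frac{B-b_i}{1-b_i}\\
&\le B\sum_i u_{ij}\le B(1-B).
\end{align*}

\emph{Phase 2.} For time $B(1-B)$, serve no unicasts. Each output listens to the inputs in turn, each for the time that it missed.
\end{IEEEproof}

\begin{corollary}\label{cor:exact}
\it In a $K\times N$ switch with unicasts and broadcasts only, $s_{\min}=5/4$ if $K\ge2$ and $N\ge3$, and $s_{\min}=1$ otherwise.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:54} and Lemma~\ref{lem:region} give $s_{\min}\le5/4$. For $K\ge2$ and $N\ge3$, we use the example of~\cite{kim}. Take $b_1=u_{11}=u_{22}=u_{23}=1/2$ and all other rates zero, which is admissible. The subflows $u_{11},b_{12},u_{22},u_{23},b_{13}$ form a 5-cycle of weight $5/2$, and a stable set contains at most two of them. Lemma~\ref{lem:region} gives $s_{\min}\ge5/4$.

For the other sizes, Lemma~\ref{lem:small} and Theorem~\ref{thm:general} give $s_{\min}\le1$. A single unicast of rate $1$ gives equality.
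\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The speedup bounds of Kim \etal\ do not require perfect graph theory. With coding, the outputs can collect broadcast traffic independently of one another, so it is enough to schedule the unicasts in a way that leaves suitable idle time. Deleting unicasts by fair coins bounds $\imp{G_{K,N}}$ by $3/2$. Letting one random input interrupt its unicast gives the optimal speedup of $5/4$ for unicasts and broadcasts when $K\ge2$ and $N\ge3$.

Theorem~\ref{thm:54} uses the fact that the subflows of a broadcast have equal weights, so it gives no upper bound on the imperfection ratio. Our results place $\sup_{K,N}\imp{G_{K,N}}$ between $5/4$ and $3/2$, and we leave its exact value to future work.

\end{document}
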